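\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\bk}{{\leftarrow}}
\DeclareMathOperator{\vdm}{vdm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\let\hat\widehat

\title{\bf\Large Cluster-and-Conquer by Shared Poles:\\
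Exact Recovery in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster-and-conquer approach to forecasting fits each time series on its own, groups the series by their fits, and then fits a vector autoregression in each group. Its existing analysis treats a regression surrogate, and assumes that interacting series have similar own-lag coefficients. We prove that the approach works for dependent time series with no such assumption, provided that the series are grouped by their poles. Suppose that $n$ series follow a stable Gaussian vector autoregression of order $d$, with unknown blocks of size about $m$, whose coefficients are arbitrary up to a small random perturbation of size $\rho$. Shocks may be correlated across blocks. We recover the blocks exactly from
\[
T=\big(\rho^{-m}\,n^{1/(md)}\big)^{O(1)}
\]
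observations per series, in time almost linear in the size of the data, and then forecast as well as an oracle that knows the blocks. The clustering computes no cross-correlations, and the series need not be observed at the same times. For bounded $m$, $d\asymp\log n$ and $1/\rho=\mathrm{poly}(d)$, the history is polylogarithmic and the time is $n^{1+o(1)}$. We also prove that this history length is necessary, up to the absolute constant in the exponent, for any method that works from separately recorded series.
\end{abstract}

\section{Introduction}

A retailer or a sensor network may need to forecast millions of time series, each of which is driven by only a few of the others. Fitting every series alone ignores these links. Searching for them pair by pair takes time quadratic in the number $n$ of series.

Pathak, Sen, Rao, Erichson, Jordan and Dhillon~\cite{pathak} proposed a way around this cost, called \emph{cluster-and-conquer}. One fits a univariate model to every series, clusters the fitted parameters, and fits a vector autoregression (VAR) in every cluster. The method did well in their experiments. Their theory, however, concerns a fixed-design regression model, and they leave the time-series case for future work. It also assumes the central premise of the method: the own-lag coefficients in a cluster are taken to lie near a common center, and the centers are taken to be far apart. Nothing in a VAR forces this. Two series can drive each other and have quite different own-lag coefficients, and two unrelated series can have the same ones.

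We therefore ask: \emph{when do univariate fits reveal which series interact, how much history does this take, and can it be done in about the time needed to read the data?}

We answer these questions for block-diagonal VARs with randomly perturbed coefficients. The starting point is the classical fact that all coordinates of a VAR have univariate ARMA representations with the same autoregressive polynomial~\cite{zellner,wallis}. The roots of the corresponding characteristic polynomial, which we call \emph{poles}, can thus serve as a fingerprint of the cluster that each member computes alone. The difficulty is quantitative. A cluster of size $m$ and order $d$ has $md$ poles, and estimating that many poles from one series can be exponentially ill-conditioned in $md$. A pole may also nearly cancel from a given series. For exact recovery, the chance that a series loses its fingerprint must be smaller than $1/n$, even when the history is only polylogarithmic in $n$.

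Our \emph{main contributions} are as follows.
\begin{itemize}
\item[(i)] We show that each series sees at least seven eighths of the poles of its cluster, with weights that are only polynomially small in $d$ and $\rho$ for fixed $m$. The failure probability is exponentially small in the number of poles (Proposition~\ref{prop:visible}).
\item[(ii)] We give a cluster-and-conquer algorithm that recovers the clusters exactly, with no separation assumption, in $n^{1+o(1)}Tmd$ operations (Theorem~\ref{thm:main}). Its forecasts are those of the oracle that knows the clusters (Corollary~\ref{cor:forecast}).
\item[(iii)] We determine the history length $T^\star$ needed to cluster separately recorded series. For small $\rho$,
\[
\log T^\star\;\asymp\; m\log\frac1\rho+\frac{\log n}{md},
\]
with absolute constants (Theorem~\ref{thm:lower}). Longer lags make a large collection easier to cluster, while the exponential cost in the cluster size cannot be avoided.
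\end{itemize}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A scalar polynomial is identified with its coefficient vector. For a monic polynomial $\chi$ with roots $\lambda_j$, let $\vdm(\chi)=\prod_{j<k}|\lambda_j-\lambda_k|$. For a matrix function $G$, let $G^\sharp(z)=G(1/z)^\T$. Spectral densities are normalized to have the autocovariances as their Fourier coefficients. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations, and an eigendecomposition of order $N$ is charged $O(N^3)$.

\section{Related Work}

\paragraph{Univariate modeling.} The common autoregressive polynomial goes back to the final equations of Zellner and Palm~\cite{zellner} and Wallis~\cite{wallis}. Cubadda, Hecq and Palm~\cite{cubadda} proposed using similar autoregressive roots as evidence of co-movement before building a multivariate model. Hsu, Hardt and Hardt~\cite{hsu} estimate the eigenvalues of a linear system from the autoregressive parameters of its output, and use these parameters for clustering. The idea of grouping by poles belongs to these works. What we add is a guarantee of exact recovery among many clusters, with explicit dependence on all the parameters, together with a fast algorithm and a lower bound.

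Finite-sample guarantees for Hankel-based identification, such as~\cite{oymak}, depend on the smallest nonzero singular value of a Hankel matrix. In the worst case the resulting sample size is superpolynomial in the number of poles per output~\cite{poles}. We make no assumption on this singular value. We instead work in the smoothed framework of Spielman and Teng~\cite{spielman}; see~\cite{bhaskara} for its use in other latent-variable problems.

\paragraph{Multivariate modeling.} The Lasso learns a stable sparse VAR from a history logarithmic in $n$~\cite{basu,kock}, but it regresses every series on all the others. Finding correlated pairs in subquadratic time is the light bulb problem~\cite{valiant}. For weak correlations, the algorithms of~\cite{karppa,alman} take about $n^{2\omega/3}\ge n^{4/3}$ time, where $\omega$ is the exponent of matrix multiplication. They also need most pairs to be nearly uncorrelated. All of these methods require simultaneous observations. Our algorithm needs perturbed coefficients and a longer history. In exchange it takes almost linear time, tolerates common shocks, and clusters series that were never observed together.

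\paragraph{Time-series clustering.} Clustering by fitted ARIMA models has a long history; see, for example,~\cite{kalpakis}. Groups in large VARs have been recovered by spectral clustering of an estimated coefficient or covariance matrix, under stochastic block models~\cite{gudmundsson,martin}. The closest work is~\cite{pathak}. Its guarantee is for clusters of bounded size, with isotropic fixed designs and a center separation that grows with the number of clusters. Its appendix also describes a block-diagonal VAR with Gaussian coefficients as the intended model, without analyzing it. We treat that model, conditioned on stability, and allow all its centers to coincide.

\section{Cluster-and-Conquer with Poles}

We keep the three stages of~\cite{pathak} and change what is passed between them.
\begin{itemize}
\item {\bf Local step:} For each series, find the polynomials that approximately annihilate its sample autocovariances. Record the points where all these polynomials nearly vanish and their derivatives do not all nearly vanish. This is a variant of the MUSIC method~\cite{schmidt}. The condition on derivatives limits the number of spurious points.
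\item {\bf Clustering step:} Round the recorded points to a grid. Hash each series by its first few grid cells in a random order, as in Broder's sketch~\cite{broder}. Compare only series that fall in the same small bucket.
\item {\bf Global step:} Fit a VAR in each cluster by least squares.
\end{itemize}

\section{Theoretical Results}

{\bf Clustered VAR model:} Let $\cC^\star$ be an unknown partition of $\{1,\dots,n\}$, $n\ge2$, into clusters with sizes between $m_0$ and $m$. The matrices $A_1,\dots,A_d$ are block diagonal with respect to $\cC^\star$. Given these matrices, $x(t)\in\R^n$ is the stationary solution of
\[
x(t)=\sum_{l=1}^d A_l\,x(t-l)+\eps(t),\qquad \eps(t)\ \text{i.i.d. }\mathsf N(0,\Sigma),
\]
where $\Sigma$ is deterministic. Let $\gamma_i(h)$ be the autocovariance of series $i$ given the coefficients. For a cluster $J$ we always write $s=|J|$ and $p=sd$, and we put
\[
A_J(z)=I-\sum_{l=1}^d (A_l)_{JJ}\,z^l,\qquad
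\chi_J(z)=\det\big(z^dA_J(1/z)\big).
\]
The \emph{poles} of $J$ are the $p$ roots of the monic polynomial $\chi_J$.

We observe $T$ consecutive values of each series, under one of two schemes. In the \emph{joint scheme} all series come from one trajectory, on deterministic time windows that may differ between series. In the \emph{separate scheme} each series comes from its own independent trajectory of the same VAR. This models recordings made far apart in time, and it retains exactly the information in the univariate laws.

\subsection{Algorithm for the Clustered VAR Model}

The algorithm is given $m$, $d$ and a failure probability $\delta\in(0,1/2]$. It uses the parameters
\[
\tau=T^{-1/21},\qquad \theta=\tau^{1/144},\qquad \eta=\tau^3,\qquad
L=\Big\lceil\frac{\log n}{\log(1/\theta)}\Big\rceil .
\]
Let $\hat\gamma_i(h)$ be the average of the $T-|h|$ observed products $x_i(t)x_i(t+|h|)$. Define the Hankel matrices
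\[
H_i^{(r)}=\big(\gamma_i(j+k-d+1)\big)_{0\le j<md,\ 0\le k\le r},
\]
and define $\hat H_i^{(r)}$ in the same way from $\hat\gamma_i$.

\begin{algorithm}[Local step for series $i$]\label{alg:local}\leavevmode
\begin{enumerate}
\item Let $\hat p$ be the number of singular values of $\hat H_i^{(md-1)}$ that exceed $\tau^2$. Set $r_i=\lfloor 8\hat p/7\rfloor$ and $\hat H=\hat H_i^{(r_i)}$.
\item Let $W$ be the span of the eigenvectors of $\hat H^\T\hat H$ with eigenvalue at most $\tau^{16}$. View an orthonormal basis of $W$ as polynomials of degree at most $r_i$, and let $Q(z)$ be the vector of their values at $z$.
\item Start from $Z_i=\emptyset$ and scan a $\tau^7$-net of the closed unit disc with $O(\tau^{-14})$ points. Call $z$ \emph{marked} if $\|Q(z)\|\le\tau^6$ and $\|Q'(z)\|\ge\tau^2$. Add a marked point to $Z_i$ if its distance from $Z_i$ exceeds $\eta$ and $|Z_i|<r_i$.
\end{enumerate}
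The output is the pair $(r_i,Z_i)$.
\end{algorithm}

\begin{algorithm}[Clustering step]\label{alg:cluster}
Tile $\C$ by half-open squares of side $5\eta$. Let $S_i$ be the set of squares that contain a point within $2\eta$ of $Z_i$. Repeat the following $\lceil 30^L\log(4n^2/\delta)\rceil$ times.
\begin{enumerate}
\item Order the squares of $\bigcup_iS_i$ uniformly at random. If $|S_i|\ge L$, the \emph{key} of $i$ is the set of the first $L$ squares of $S_i$.
\item For each key held by at most $m$ series, test each ordered pair $(i,j)$ of its holders. Join $i$ and $j$ if at least $5r_i/8$ points of $Z_i$ lie within $4\eta$ of $Z_j$.
\end{enumerate}
The output $\hat\cC$ is the partition into connected components.
\end{algorithm}

\subsection{Overview of Guarantees}

We make two assumptions, with parameters $K\ge2$ and $0<\rho\le1$ that the algorithm does not need to know.

\begin{assumption}[Stability]\label{as:stable}
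Almost surely, $\|A_J(z)\|\le K$ and $\|A_J(z)^{-1}\|\le K$ for every cluster $J$ and all $|z|\le1$. Also $K^{-1}I\preceq\Sigma_{JJ}\preceq KI$.
\end{assumption}

\begin{assumption}[Smoothed coefficients]\label{as:smooth}
The coefficients are independent of the innovations. Given the coefficients of all other clusters, the $s^2d$ coefficients of a cluster of size $s$ have a density bounded by $\rho^{-s^2d}$.
\end{assumption}

The entries of $\Sigma$ between clusters are unrestricted, so every pair of series may be correlated. For an example, take any coefficients that satisfy the bounds on $A_J$ with $K/2$, possibly the same in every cluster. Add independent uniform noise on $[-\rho/2,\rho/2]$ to each within-cluster coefficient, where $\rho\le1/(Kmd)$. For another example, take independent Gaussian coefficients with arbitrary means and standard deviations at least $\rho$, as in~\cite{pathak}. If each cluster satisfies Assumption~\ref{as:stable} with probability at least $1/2$, then the law conditioned on stability satisfies both assumptions.

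Some condition like Assumption~\ref{as:smooth} is needed. Consider clusters $\{i,j\}$ with $x_i(t)=\eps_i(t)$ and $x_j(t)=a\,x_i(t-1)+\eps_j(t)$, where the innovations are independent with variances $1$ and $1-a^2$. Every series is then standard white noise, and the univariate laws say nothing about the partition.

Put $M=Kmd/\rho$. Throughout Sections~\ref{sec:local}--\ref{sec:global} we suppose that both assumptions hold and that
\begin{equation}\label{eq:T}
T\ \ge\ \Big(M^m\,(n/\delta)^{1/(m_0d)}\Big)^{C_\star}
\end{equation}
for a sufficiently large absolute constant $C_\star$. We first show that each series finds most of the poles of its cluster. We then show that no outside series can imitate $L$ of them, apart from a small exceptional set. These two facts make hashing both fast and exact. All proofs are in the appendices.

\subsection{Poles of a Scalar Series}\label{sec:local}

\begin{proposition}\label{prop:visible}
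Let $i\in J$. Almost surely the poles $\lambda$ of $J$ are distinct, and there are unique numbers $c_{i,\lambda}$ such that
\begin{equation}\label{eq:expsum}
\gamma_i(t-d+1)=\sum_\lambda c_{i,\lambda}\,\lambda^t\qquad(t\ge0).
\end{equation}
Call $\lambda$ \emph{visible to $i$} if $|c_{i,\lambda}\,\chi_J'(\lambda)^2|\ge\tau$. With probability at least $1-3\theta^p$, at least $7p/8$ poles are visible to $i$.
\end{proposition}

The proof, in Appendix~\ref{app:visible}, bounds the product of the $p$ weights $|c_{i,\lambda}\chi_J'(\lambda)^2|$ from below. Up to harmless factors, this product is the discriminant of $\chi_J$ times two observability determinants, one for the VAR and one for its time reversal. We bound negative moments of these determinants, with an exponent that does not depend on $m$ or $d$, by adding one series at a time. We also show that time reversal preserves Assumption~\ref{as:smooth} up to a power of $K$.

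Let $\cE$ be the event that $|\hat\gamma_i(h)-\gamma_i(h)|\le\tau^{10}/(3md)$ for all $i$ and all $|h|\le3md$.

\begin{lemma}\label{lem:local}
We have $\P(\cE)\ge1-\delta/4$. Suppose that $\cE$ holds and that at least $7p/8$ poles of $J$ are visible to $i\in J$. Then $p\le r_i\le8p/7$. Moreover, each pole visible to $i$ is within $2\eta$ of $Z_i$, and is more than $100\eta$ away from every other pole of $J$.
\end{lemma}

\subsection{Exact Recovery of the Clusters}

Under Assumption~\ref{as:smooth}, different clusters may have some poles that are too close to tell apart. The sets $Z_j$ may also contain spurious points. The next lemma confines both effects to a small fraction of the poles.

\begin{lemma}\label{lem:core}
For each cluster $J$, with probability at least $1-2\theta^p$ there is a set $R_J$ of at least $7p/8$ poles of $J$ with the following property. For every $j\notin J$, fewer than $L$ elements of $R_J$ lie within $10\eta$ of $Z_j$.
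\end{lemma}

\begin{theorem}[Exact recovery in almost linear time]\label{thm:main}
Suppose that Assumptions~\ref{as:stable} and~\ref{as:smooth} and condition~\eqref{eq:T} hold. Under either observation scheme, Algorithms~\ref{alg:local} and~\ref{alg:cluster} return $\hat\cC=\cC^\star$ with probability at least $1-\delta$. They use
\[
O\big(n^{1+C/\log T}\,Tmd\big)
\]
operations.
\end{theorem}

The probability is over the coefficients, the innovations and the hashing. Condition~\eqref{eq:T} implies $T\ge\log n$, so the exponent of $n$ is always $1+O(1/\log\log n)$. Suppose that $m$, $K$ and $\delta$ are fixed, that $1/\rho$ is polynomial in $d$, and that $d\ge\log n/\log\log n$. Then a history of length $\mathrm{poly}(d)$ suffices, and the running time is $n^{1+o(1)}\mathrm{poly}(d)$.

\subsection{Vector Autoregression per Cluster}\label{sec:global}

For forecasting we use the joint scheme with a common window. Regress each series on the last $d$ values of all series in its estimated cluster. Let $\mathrm{Risk}_i$ be the excess mean squared one-step error of the fitted predictor over the true one, on an independent stationary trajectory.

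\begin{corollary}[Oracle forecasts]\label{cor:forecast}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-2\delta$ the fitted predictors equal those of least squares with known clusters, and
\[
\mathrm{Risk}_i\le C\,\Sigma_{ii}\,\frac{|J|\,d+\log(n/\delta)}{T}
\qquad\text{for all }J\in\cC^\star\text{ and }i\in J.
\]
On this event the global step takes $O(nTmd^2)$ operations.
\end{corollary}

\subsection{A Lower Bound for Separately Recorded Series}

Take $K=2$ and $m_0=\lceil m/2\rceil$. Let $T^\star=T^\star(n,m,d,\rho)$ be the least $T$ for which some estimator, in the separate scheme, returns $\cC^\star$ with probability at least $3/4$ under every model satisfying Assumptions~\ref{as:stable} and~\ref{as:smooth}. There is no limit on its running time.

\begin{theorem}[History needed for univariate clustering]\label{thm:lower}
There are absolute constants $C_0,C$ such that, for all $m\ge2$, $d\ge1$, $n\ge3m$ and $\rho\le(2md)^{-C_0}$,
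\[
\big(\rho^{-m}n^{1/(md)}\big)^{1/17}\ \le\ T^\star\ \le\ \big(\rho^{-m}n^{1/(md)}\big)^{C}.
\]
The lower bound holds even if $\Sigma=I$.
\end{theorem}

The factor $n^{1/(md)}$ comes from counting distinguishable univariate spectra. For the factor $\rho^{-m}$, we construct a smoothed law for a cluster of size $s>m/2$ under which the vectors $(\gamma_i(0),\dots,\gamma_i((s-1)d))$ of its members are exactly independent. All evidence that the members belong together then lies in later lags, where the autocovariances have size $\rho^{\Omega(s)}$.

\section{Conclusions}

Univariate fits suffice to find which series interact in a smoothed clustered VAR, because interacting series share poles. This gives the cluster-and-conquer scheme an exact recovery guarantee on dependent data, with oracle forecasts and almost linear running time. The history it needs is optimal, up to a fixed power, for separately recorded series.

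Two limitations remain. The exponent $C_\star$ from our proof is large, so the thresholds above are not tuning advice, and we report no experiments. Also, Theorem~\ref{thm:lower} does not apply to simultaneous observations, where quadratic-time methods need much less history when $m$ is large or $d$ is small. We do not know whether almost linear time is possible in those regimes with such short histories.

\appendix

\section{Proof of the result on visible poles}\label{app:visible}

\paragraph{Notation:} Call a quantity \emph{moderate} if it is at most $M^{Cm}$, where the absolute constant $C$ does not depend on $C_\star$. By taking $C_\star$ large in~\eqref{eq:T}, we ensure that each moderate quantity appearing below is at most $1/\theta$, and that
\begin{equation}\label{eq:theta}
\theta^{m_0d}\le(\delta/n)^4,\qquad \log(n/\delta)\le1/\theta .
\end{equation}
The second inequality uses $\log y\le md\,y^{1/(md)}$.

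Let $P(z)=z^dI+\sum_{l<d}P_lz^l$ be a real $s\times s$ matrix polynomial, and let $p=sd$. Consider the recurrence
\begin{equation}\label{eq:rec}
y(t+d)=-\sum_{l<d}P_l\,y(t+l),\qquad t\ge0.
\end{equation}
Its $p\times p$ companion matrix has characteristic polynomial $\det P$. Let $O(P)$ be the matrix of the map
\[
\big(y(0),\dots,y(d-1)\big)\longmapsto\big(y_1(0),\dots,y_1(p-1)\big),
\]
and put $\Delta(P)=|\det O(P)|$. If $s=1$, then $\Delta(P)=1$.

We will integrate over real monic polynomials $\chi$ of degree $q$ by passing to their roots. With $u$ real roots and $v$ roots in the upper half-plane $\C_+$, the map from roots to coefficients has Jacobian $2^v\vdm(\chi)$. Hence, for $\varphi\ge0$,
\begin{equation}\label{eq:roots}
\int\varphi(\chi)\,d\chi\le\sum_{u+2v=q}2^v\int_{\R^u\times\C_+^v}\varphi(\chi)\vdm(\chi)\,d\lambda .
\end{equation}

\subsection{Negative moments of the observability determinant}

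\begin{lemma}\label{lem:identities}
\emph{(a)} With the other columns fixed, the map from the $p$ free coefficients of the first column of $P$ to the $p$ free coefficients of $\det P$ is affine, and its Jacobian has modulus $\Delta(P)$.

\emph{(b)} Let $s\ge2$ and $q=(s-1)d$. Let $\tilde P$ be $P$ without its first row and column, and let $\tilde F$ be its companion matrix. Let the row vector $w\in\R^q$ hold the coefficients of the off-diagonal entries in the first row of $P$. Then $\Delta(P)$ is the modulus of the determinant with rows $w,w\tilde F,\dots,w\tilde F^{q-1}$. In particular, it does not depend on the first column. If $\tilde F$ has distinct eigenvalues $\mu$, with eigenvector matrix $V=(V_\mu)$, then
\begin{equation}\label{eq:DeltaV}
\Delta(P)\,|\det V|=\vdm(\det\tilde P)\prod_\mu|wV_\mu| .
\end{equation}
\end{lemma}

\begin{proof}
(a) Write $\chi=\det P$. Adding a vector polynomial $v$ of degree less than $d$ to the first column changes $\chi$ by
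\[
g=e_1^\T\adj(P)\,v=\chi\, e_1^\T P^{-1}v .
\]
Expand $P^{-1}v=\sum_{t\ge0}y(t)z^{-t-1}$ at infinity. Multiplying by $P$ and comparing coefficients shows that $y$ solves~\eqref{eq:rec}. It also shows that $v\mapsto(y(0),\dots,y(d-1))$ is triangular with unit diagonal, when coefficients are listed from the highest degree down. Since $\chi$ is monic, the same holds for the map $(y_1(0),\dots,y_1(p-1))\mapsto g$. The map $v\mapsto g$ is the composition of these two maps with $O(P)$ in between.

(b) The first $d$ outputs of $O(P)$ are among its inputs. We may therefore set $y_1(0)=\dots=y_1(d-1)=0$ and compute the determinant of the map from the initial state $\xi\in\R^q$ of the other coordinates to $(y_1(d),\dots,y_1(p-1))$. By induction in~\eqref{eq:rec}, $y_1(d+t)$ equals $-w\tilde F^t\xi$ plus a linear combination of $y_1(d),\dots,y_1(d+t-1)$. Row operations give the first claim. Multiplying the rows $w\tilde F^t$ on the right by $V$ gives the matrix $(\mu^t\,wV_\mu)_{t,\mu}$, which proves~\eqref{eq:DeltaV}.
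\end{proof}

In the next proof, the Vandermonde factor in~\eqref{eq:roots} cancels one that comes from~\eqref{eq:DeltaV}. For $s=2$ this is the known fact that the roots of a denominator and the values of a numerator at those roots are volume-preserving coordinates on rational functions; compare~\cite{atiyah}.

\begin{lemma}\label{lem:moments}
Let the $s^2d$ free coefficients of $P$ be independent and uniform on $[-R,R]$, where $R\ge1$. Then
\[
\E\,\Delta(P)^{-1/2}\le(2Rsd)^{Cs^2d},\qquad
\E\,\vdm(\det P)^{-1/2}\le(2Rsd)^{Cs^2d}.
\]
\end{lemma}

\begin{proof}
Put $N=2Rsd$. Let $P^{[j]}$ be the trailing $j\times j$ block of $P$, and put $\Delta_j=\Delta(P^{[j]})$ and $D_j=\vdm(\det P^{[j]})$. The roots of $\det P^{[j]}$ have modulus at most $N$. They are almost surely distinct, since the discriminant is a polynomial in the coefficients that is nonzero for a suitable diagonal $P$. On the unit circle $\|P^{[j]}(z)\|\le N$, so each entry of $\adj(P^{[j]})$ has coefficient norm at most $N^{j-1}$. Lemma~\ref{lem:identities}(a) and Hadamard's inequality give
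\begin{equation}\label{eq:hadamard}
\Delta_j\le N^{(j-1)jd}.
\end{equation}

\emph{Step 1: from $\Delta_j$ to $D_j$.} Condition on all columns of $P^{[j]}$ except the first. This fixes $\Delta_j$. By Lemma~\ref{lem:identities}(a), $\det P^{[j]}$ has conditional density at most $1/\Delta_j$. Apply~\eqref{eq:roots} with $\varphi=1/\vdm$, restricted to polynomials whose roots have modulus at most $N$. The conditional mean of $1/D_j$ is then at most $(4N)^{jd}/\Delta_j$. By Jensen's inequality,
\begin{equation}\label{eq:step1}
\E\,D_j^{-\alpha}\le(4N)^{jd}\,\E\,\Delta_j^{-\alpha}\qquad(0<\alpha\le1).
\end{equation}

\emph{Step 2: from $D_{j-1}$ to $\Delta_j$.} Put $\beta=1-1/(2s)$ and $q=(j-1)d$, and condition on $P^{[j-1]}$. In~\eqref{eq:DeltaV} take unit eigenvectors with $V_{\bar\mu}=\overline{V_\mu}$, and put $y_\mu=wV_\mu$. Then $|y_\mu|\le N$. Suppose that there are $u$ real eigenvalues and $v$ conjugate pairs. The map from $w$ to $(y_\mu)_{\operatorname{Im}\mu\ge0}\in\R^u\times\C^v$ has Jacobian $2^{-v}|\det V|$. The density of $w$ is at most one, so
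\[
\E_w\prod_\mu|y_\mu|^{-\beta}
\le\frac{2^v}{|\det V|}\Big(\frac{2N}{1-\beta}\Big)^u\Big(\frac{\pi N^2}{1-\beta}\Big)^v
\le\frac{(6sN)^q}{|\det V|}.
\]
With~\eqref{eq:DeltaV}, this gives
\begin{equation}\label{eq:step2a}
\E_w\,\Delta_j^{-\beta}\le(6sN)^q\,|\det V|^{\beta-1}D_{j-1}^{-\beta}.
\end{equation}

We next bound $|\det V|$ from below. If $U$ is uniform on $[-R,R]$, then $\E\log|U-\zeta|\ge\E\log|U|\ge-1$ for every $\zeta\in\C$. Some coordinate of $V_\mu$ has modulus at least $q^{-1/2}$, so $\E_w\log|y_\mu|\ge-\log(e\sqrt q)$. Take logarithms in~\eqref{eq:DeltaV}, average over $w$, and use~\eqref{eq:hadamard}. This yields
\[
|\det V|\ge D_{j-1}\,(e\sqrt q\,N^s)^{-q}.
\]
Since $1-\beta=1/(2s)$, substitution in~\eqref{eq:step2a} gives $\E_w\Delta_j^{-\beta}\le N^{Cq}/D_{j-1}$. By Jensen's inequality,
\begin{equation}\label{eq:step2}
\E\,\Delta_j^{-\alpha\beta}\le N^{Csd}\,\E\,D_{j-1}^{-\alpha}\qquad(0<\alpha\le1).
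\end{equation}

\emph{Step 3: iteration.} Start from $\Delta_1=1$ and $\alpha=1$, and alternate~\eqref{eq:step1} and~\eqref{eq:step2}. The negative moments of $\Delta_s$ and $D_s$ of order $\beta^{s-1}$ are at most $N^{Cs^2d}$. Since $\beta^{s-1}\ge1/2$, the lemma follows.
\end{proof}

\subsection{Time reversal}

The time reversal of a stationary Gaussian VAR is a VAR of the same order~\cite{whittle}. We need to know how reversal changes the density of the coefficients.

Let $\cU$ be the set of real $s\times s$ matrix polynomials $G$ of degree at most $d$ that are invertible on the closed unit disc, and whose constant term is lower triangular with positive diagonal. We use the matrix Fej\'er--Riesz theorem~\cite{rosenblatt} in the following form. The map $\cK(G)=G^\sharp G$ is a bijection from $\cU$ onto the set of real Laurent matrix polynomials $Y=Y^\sharp$ of degree at most $d$ that are positive definite on the unit circle. The triangular normalization removes the usual constant orthogonal factor.

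Say that a stationary process $y$ has \emph{filter} $G=\sum_lG_lz^l\in\cU$ if $\sum_lG_l\,y(t-l)$ is standard Gaussian white noise. Its spectral density is then $\cK(G)^{-1}$. Hence $y(-t)$ has the filter $\check G\in\cU$ defined by $\cK(\check G)(z)=\cK(G)(1/z)$. For $G\in\cU$ with $G(0)=I$, define
\[
\cR(G)=\check G\,\check G(0)^{-1}.
\]
Call $G$ \emph{$\kappa$-bounded} if $\|G(z)\|\le\kappa$ and $\|G(z)^{-1}\|\le\kappa$ for all $|z|\le1$.

\begin{lemma}\label{lem:reverse}
If $G(0)=I$ and $G$ is $\kappa$-bounded, then $\check G$ is $\kappa$-bounded and $\cR(G)$ is $\kappa^2$-bounded. If such a $G$ is random and its $s^2d$ free coefficients have density at most $b$, then those of $\cR(G)$ have density at most $b\,(4\kappa^{14})^{s^2d}$.
\end{lemma}

\begin{proof}
On the unit circle, $\check G(z)$ and $G(1/z)$ have the same singular values. The maximum principle gives the first claim.

The map $\cR$ is an involution. To see this, put $B=\check G(0)^{-1}$. Then
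\[
\cK(\check GB)(1/z)=B^\T\cK(G)(z)B=\cK(GB)(z),
\]
and $GB$ belongs to $\cU$ and has constant term $B$. Thus $\cR(\cR(G))=GBB^{-1}=G$.

We now bound the derivative of $\cR$. Let $\|\cdot\|_2$ be the Euclidean norm of all coefficients, which is also the $L^2$ Frobenius norm on the circle. Let $E$ be a direction tangent to $\cU$, and put $X=EG^{-1}$. Then
\[
D\cK(G)[E]=E^\sharp G+G^\sharp E=G^\sharp(X^\sharp+X)G .
\]
The function $X$ is analytic in the disc and $X(0)$ is lower triangular, so $\|X\|_2\le\|X+X^\sharp\|_2$. At a $\kappa$-bounded $G$ we obtain
\[
\kappa^{-3}\|E\|_2\le\|D\cK(G)[E]\|_2\le2\kappa\|E\|_2 .
\]
The domain and range of $\cK$ are open sets of the same dimension $s^2d+s(s+1)/2$, so $\cK$ is a diffeomorphism. It follows that $G\mapsto\check G$ has derivative of norm at most $2\kappa^4$. By the product rule, $\|D\cR(G)\|\le2\kappa^4(\kappa+\kappa^3)\le4\kappa^7$. Apply this bound at the $\kappa^2$-bounded point $\cR(G)$. Since $\cR^{-1}=\cR$, the change-of-variables formula finishes the proof.
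\end{proof}

\subsection{Proof of Proposition~\ref{prop:visible}}\label{app:finish}

\emph{Normalization.} Order $J$ so that $i$ comes first. Write $\Sigma_{JJ}=\Lambda\Lambda^\T$, with $\Lambda$ lower triangular with positive diagonal. The process $y=\Lambda^{-1}x_J$ has filter $G=\Lambda^{-1}A_J\Lambda$, and $x_i=\Sigma_{ii}^{1/2}y_1$. This filter is $\kappa$-bounded with $\kappa=K^2$. Conjugation has determinant one, so the coefficients of $G$ have density at most $\rho^{-s^2d}$. The process $y^\bk(t)=\check G(0)\,y(d-1-t)$ has filter $\cR(G)$, and its first coordinate is $\check G(0)_{11}\,y_1(d-1-t)$. Put
\[
P(z)=z^dG(1/z),\qquad P^\bk(z)=z^d\,\cR(G)(1/z),\qquad \chi=\det P=\chi_J .
\]

By Lemma~\ref{lem:reverse}, the coefficients of $P$ and of $P^\bk$ lie in $[-K^4,K^4]$. Their densities with respect to the uniform law on this cube are at most $M^{Cs^2d}$. In particular, the poles are almost surely distinct. By Lemma~\ref{lem:moments}, each of $\Delta(P)$, $\Delta(P^\bk)$ and $\vdm(\chi)$ has a moment of order $-1/2$ at most $(M^{Cs})^p\le\theta^{-p}$. By Markov's inequality, each of the bounds
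\begin{equation}\label{eq:three}
\Delta(P)\ge\theta^{4p},\qquad\Delta(P^\bk)\ge\theta^{4p},\qquad\vdm(\chi)\ge\theta^{4p}
\end{equation}
fails with probability at most $\theta^p$.

\emph{Factoring the Hankel determinant.} Fix the coefficients. Let $\xi=(y(0),\dots,y(d-1))$, and define $\xi^\bk$ likewise. Let $F$ be the companion matrix of $P$. For $t\ge0$, the difference $y_1(t)-e_1^\T F^t\xi$ is a linear combination of innovations at times $d$ and later. It is therefore independent of $(y(t'))_{t'\le d-1}$. In particular,
\[
\gamma_i(t-d+1)=\Sigma_{ii}\,e_1^\T F^t\Cov\big(\xi,y_1(d-1)\big).
\]
Diagonalizing $F$ gives~\eqref{eq:expsum}, and the coefficients are unique because the poles are distinct.

The vector $\xi^\bk$ is obtained from $\xi$ by reversing its $d$ blocks and multiplying each by $\check G(0)$. Applying the preceding independence first to $y$ and then to $y^\bk$ gives
\[
\big(\Cov(y_1^\bk(j),y_1(k))\big)_{0\le j,k<p}=O(P^\bk)\,\Cov(\xi^\bk,\xi)\,O(P)^\T .
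\]
The left side equals $\check G(0)_{11}\Sigma_{ii}^{-1}H_0$, where $H_0=(\gamma_i(j+k-d+1))_{0\le j,k<p}$. The spectral density of $y$ is at least $\kappa^{-2}I$, so $\Cov(\xi)\succeq\kappa^{-2}I$ and $|\det\Cov(\xi^\bk,\xi)|\ge\kappa^{-3p}$. Also $\check G(0)_{11}\le\kappa$ and $\Sigma_{ii}\ge1/K$. Therefore
\begin{equation}\label{eq:detH}
|\det H_0|\ge K^{-9p}\,\Delta(P)\,\Delta(P^\bk).
\end{equation}

\emph{Counting visible poles.} For complex polynomials $f,g$, define the bilinear form
\[
\langle f,g\rangle=\sum_{j,k}f_j\,g_k\,\gamma_i(j+k-d+1)=\sum_\lambda c_{i,\lambda}f(\lambda)g(\lambda).
\]
Put $\ell_\lambda(z)=\chi(z)/(z-\lambda)$ and $\omega_\lambda=c_{i,\lambda}\chi'(\lambda)^2$. Then
\begin{equation}\label{eq:lagrange}
\langle\ell_\lambda,\ell_\mu\rangle=\omega_\lambda\mathbf 1\{\lambda=\mu\},\qquad
\omega_\lambda\,g(\lambda)=\chi'(\lambda)\,\langle\ell_\lambda,g\rangle .
\end{equation}
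We have $|\gamma_i(h)|\le K^3$. Also $|\chi|\le K^s$ on the unit circle, so $\|\chi\|\le K^s$. Since $|\lambda|<1$, synthetic division bounds each coefficient of $\ell_\lambda$ by the sum of the moduli of the coefficients of $\chi$. Thus $\|\ell_\lambda\|$, $|\chi'(\lambda)|$ and $|\omega_\lambda|$ are moderate.

By~\eqref{eq:expsum}, $|\det H_0|=\vdm(\chi)^2\prod_\lambda|c_{i,\lambda}|$. Also $\prod_\lambda|\chi'(\lambda)|=\vdm(\chi)^2$. When~\eqref{eq:three} holds, \eqref{eq:detH} therefore gives
\[
\prod_\lambda|\omega_\lambda|=|\det H_0|\,\vdm(\chi)^2\ge\theta^{17p}.
\]
If $b$ poles are not visible, this product is at most $\tau^b\theta^{-p}=\theta^{144b-p}$. Hence $b\le p/8$. \qed

\section{Other deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Given the coefficients, the observed path of series $i$ is Gaussian, with covariance of norm at most $K^3$. For $|h|\le3md$, the estimate $\hat\gamma_i(h)$ is an unbiased quadratic form in this path. Its matrix has operator norm at most $2/T$ and squared Frobenius norm at most $2/T$. The Hanson--Wright inequality~\cite{rudelson} gives
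\begin{equation}\label{eq:HW}
\P\big(|\hat\gamma_i(h)-\gamma_i(h)|>y\big)\le2\exp(-cTy^2/K^6)\qquad(0<y\le1).
\end{equation}
For $y=\tau^{10}/(3md)$ we have $Ty^2=\theta^{-144}/(3md)^2$. A union bound and~\eqref{eq:theta} give $\P(\cE)\ge1-\delta/4$. On $\cE$ we have $\|\hat H_i^{(r)}-H_i^{(r)}\|\le\tau^{10}$ for all $r\le2md$. We keep the notation of Appendix~\ref{app:finish}.

\emph{The order.} By~\eqref{eq:expsum}, $H_i^{(md-1)}$ has rank at most $p$, so $\hat p\le p$. Let $k\ge7p/8$ be the number of visible poles, and let $B$ be the $md\times k$ matrix whose columns are the corresponding $\ell_\lambda$. By~\eqref{eq:lagrange}, $B^\T H_i^{(md-1)}B$ is diagonal, with entries of modulus at least $\tau$. So the $k$th singular value of $H_i^{(md-1)}$ is at least $\tau/\|B\|^2\ge\tau\theta$, and $\hat p\ge k$. Hence $p\le r_i\le8p/7$. Write $r=r_i$ and $H=H_i^{(r)}$.

\emph{Separation.} Let $\lambda$ be visible. Taking $g=1$ in~\eqref{eq:lagrange} gives $|\chi'(\lambda)|\ge\tau\theta$. For any other pole $\mu$ we have $\chi'(\lambda)=\ell_\lambda(\lambda)-\ell_\lambda(\mu)$. The Lipschitz constant of $\ell_\lambda$ on the disc is moderate, so $|\lambda-\mu|\ge\tau\theta^2>100\eta$.

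\emph{Each visible pole is near a marked point.} A unit vector $g$ in the complex span of $W$ satisfies $\|Hg\|\le2\tau^8$. By~\eqref{eq:lagrange}, $|g(\lambda)|\le\tau^7/\theta$. Hence $\|Q(\lambda)\|\le\tau^7/\theta$.

Next, $H\chi=0$ by~\eqref{eq:expsum}, so $\|\hat H\chi\|\le\tau^{10}\|\chi\|$. The projection $\chi_W$ of $\chi$ onto $W$ therefore satisfies $\|\chi-\chi_W\|\le\tau^2\|\chi\|$. It follows that $|\chi_W'(\lambda)|\ge\tau\theta-\tau^2/\theta$. Since $\|\chi_W\|$ is moderate, $\|Q'(\lambda)\|\ge\tau\theta^2$.

Both $Q$ and $Q'$ have moderate Lipschitz constants on the disc. The net point $z$ nearest to $\lambda$ thus satisfies
\[
\|Q(z)\|\le2\tau^7/\theta\le\tau^6,\qquad \|Q'(z)\|\ge\tau\theta^2-\tau^7/\theta\ge\tau^2,
\]
and so it is marked.

\emph{There are few separated marked points.} Suppose that $z_0,\dots,z_r$ are marked and are more than $\eta$ apart. There is a complex unit vector $a$ with $|a^\T Q'(z_j)|\ge\theta\tau^2$ for every $j$. Indeed, a standard complex Gaussian vector $\zeta$ satisfies $\P(|\zeta^\T v|\le y\|v\|)\le y^2$ for $v\ne0$. So with positive probability $\|\zeta\|^2\le4(r+1)$ and $|\zeta^\T Q'(z_j)|\ge\tau^2/(2r+2)$ for all $j$, and we take $a=\zeta/\|\zeta\|$.

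The polynomial $g=a^\T Q$ is nonzero, has degree at most $r$, and satisfies $|g(z_j)/g'(z_j)|\le\tau^4/\theta$. Since $g'/g$ is the sum of $1/(z-\mu)$ over the roots $\mu$ of $g$, there is a root within $r\tau^4/\theta<\eta/2$ of each $z_j$. This gives $r+1$ distinct roots, a contradiction.

Consequently, no marked point is rejected solely because of the cap $|Z_i|<r_i$. Every marked point is thus within $\eta$ of $Z_i$, and every visible pole is within $\eta+\tau^7\le2\eta$ of $Z_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Condition on the coefficients of all other clusters and on all innovations. This fixes the sets $Z_j$ for $j\notin J$, each of which has at most $2md$ points. The density bound for the coefficients of $J$ still holds. Define $P$ as in Appendix~\ref{app:finish}, for any one member of $J$. Integrate over the first column of $P$ using Lemma~\ref{lem:identities}, and then over the other columns. For any Borel set $\mathcal A$ of monic polynomials of degree $p$, we obtain
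\begin{equation}\label{eq:chidensity}
\P\big(\chi_J\in\mathcal A,\ \Delta(P)\ge\theta^{4p}\big)
\le(2K^4/\rho)^{s^2d}\,\theta^{-4p}\operatorname{vol}(\mathcal A)
\le\theta^{-5p}\operatorname{vol}(\mathcal A).
\end{equation}

Call a set of $L$ poles \emph{imitated} if, for a single $j\notin J$, all its elements lie within $10\eta$ of $Z_j$. Put $k=\lceil p/(8L)\rceil$ and $b=kL$. Suppose that there are $k$ disjoint imitated sets. Then, for some $j_1,\dots,j_k\notin J$, at least $b$ poles lie in the $10\eta$-neighborhood $U$ of the union of $Z_{j_1},\dots,Z_{j_k}$ and their complex conjugates.

Fix $j_1,\dots,j_k$. Let $\mathcal A$ be the set of monic polynomials with all roots in the unit disc and at least $b$ roots in $U$. We bound its volume by~\eqref{eq:roots}. On $\mathcal A$ we have $\vdm\le p^{p/2}$, by Hadamard's inequality. There are at most $2^p$ choices of the root coordinates that lie in $U$. The set $U$ is a union of at most $4pmd$ discs of radius $10\eta$. So a real root in $U$ ranges over a set of length at most $Cpmd\,\eta$, and a conjugate pair in $U$ over a set of area at most $Cpmd\,\eta^2$. Each other coordinate ranges over a set of measure at most $2$. Therefore $\operatorname{vol}(\mathcal A)\le\theta^{-p}\eta^b$.

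By the definition of $L$, there are at most $n^k\le\theta^{-b}$ choices of $j_1,\dots,j_k$. By~\eqref{eq:chidensity}, the probability that $k$ disjoint imitated sets exist and $\Delta(P)\ge\theta^{4p}$ is at most
\[
\theta^{-6p}(\eta/\theta)^b\le\theta^{-6p}\,\theta^{431p/8}\le\theta^p .
\]
The event $\Delta(P)<\theta^{4p}$ also has probability at most $\theta^p$, by~\eqref{eq:three}. Outside these two events, a maximal disjoint family of imitated sets covers at most $(k-1)L<p/8$ poles. Let $R_J$ consist of the remaining poles. By maximality, it contains no imitated set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cE$ holds, and that the conclusions of Proposition~\ref{prop:visible} and Lemma~\ref{lem:core} hold for all series and all clusters. By~\eqref{eq:theta}, this fails with probability at most $\delta/4+5n(\delta/n)^4\le\delta/2$. Also by~\eqref{eq:theta}, $L\le\lceil p/4\rceil$ for every cluster.

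For $i\in J$, assign to each pole visible to $i$ a \emph{representative} in $Z_i$ at distance at most $2\eta$. By Lemma~\ref{lem:local}, distinct visible poles have distinct representatives and lie in distinct squares. These squares belong to $S_i$. Moreover, $|S_i|\le4r_i\le5p$.

\emph{No wrong pair is joined.} Let $i\in J$ and $j\notin J$. At least $3p/4$ poles in $R_J$ are visible to $i$. If $(i,j)$ passes the test, then at most $3r_i/8\le3p/7$ points of $Z_i$ are farther than $4\eta$ from $Z_j$. So at least $3p/4-3p/7>p/4$ poles in $R_J$ are within $6\eta$ of $Z_j$. Their number is then at least $\lceil p/4\rceil\ge L$, which contradicts Lemma~\ref{lem:core}.

\emph{Every right pair is joined.} Let $i,j\in J$. At least $3p/4\ge5r_i/8$ poles are visible to both series. Their representatives in $Z_i$ are within $4\eta$ of $Z_j$, so the pair passes if it is tested.

At least $5p/8$ of these poles belong to $R_J$. Let $S\subseteq S_i\cap S_j$ be the set of their squares. In a given round, the first $L$ squares of $S_i\cup S_j$ all lie in $S$ with probability at least
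\[
\Big(\frac{5p/8-(L-1)}{10p}\Big)^L\ge\Big(\frac3{80}\Big)^L\ge30^{-L}.
\]
In that case $i$ and $j$ have the same key. Every point of a square in $S_k$ is within $(2+5\sqrt2)\eta<10\eta$ of $Z_k$, so by Lemma~\ref{lem:core} no $k\notin J$ has this key. The key therefore has at most $m$ holders, and the pair is tested. The probability that this happens in no round is at most $\delta/(4n^2)$. A union bound over pairs proves exact recovery.

\emph{Running time.} For each series, the autocovariances take $O(Tmd)$ operations. The rest of the local step takes $O((md)^3+\tau^{-14}(md)^2)=O(T)$ operations. One round of Algorithm~\ref{alg:cluster}, implemented by sorting, takes $O(n(md)^C\log n)$ operations. By~\eqref{eq:theta}, all the rounds together take $O(30^LnT)$ operations. Finally, $30^L\le30\,n^{C/\log T}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forecast}]
By Theorem~\ref{thm:main}, it suffices to prove the risk bound, with probability $1-\delta$, for least squares with known clusters. Condition on the coefficients. For a cluster $J$, put
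\[
\xi_t=(x_J(t-1),\dots,x_J(t-d)),\qquad \Gamma=\Cov(\xi_t),\qquad
V=(T-d)\Gamma,\qquad \hat V=\sum_{t=d+1}^T\xi_t\xi_t^\T .
\]
We have $\Gamma\succeq K^{-3}I$. The bound~\eqref{eq:HW} applies equally to each entry of $\hat V/(T-d)-\Gamma$. Taking $y=\tau$ shows that, with probability at least $1-\delta/2$, we have $V/2\preceq\hat V\preceq2V$ in every cluster.

For $i\in J$, let $g_i=\sum_t\xi_t\eps_i(t)$. Each $\eps_i(t)$ is Gaussian and independent of the past. The self-normalized inequality~\cite[Theorem~1]{abbasi} therefore gives, with probability at least $1-\delta/(2n)$,
\[
g_i^\T(V+\hat V)^{-1}g_i\le\Sigma_{ii}\Big(\log\frac{\det(V+\hat V)}{\det V}+2\log\frac{2n}\delta\Big).
\]
The least-squares error is $\hat V^{-1}g_i$. On these events,
\[
(T-d)\,\mathrm{Risk}_i=g_i^\T\hat V^{-1}V\hat V^{-1}g_i
\le6\,g_i^\T(V+\hat V)^{-1}g_i\le6\Sigma_{ii}\Big(p\log3+2\log\frac{2n}\delta\Big).
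\]
A union bound over $i$ proves the risk bound. Each cluster takes $O(Ts^2d^2)$ operations, and these costs sum to $O(nTmd^2)$.
\end{proof}

\section{Proof of the lower bound}

We prove Theorem~\ref{thm:lower}. Its upper bound follows from Theorem~\ref{thm:main} with $\delta=1/4$, since $M\le\rho^{-2}$ and $m_0\ge m/2$. For the lower bound we show that
\begin{equation}\label{eq:two}
T^\star\ge\rho^{-m/8}\qquad\text{and}\qquad T^\star\ge\rho^m\,n^{1/(md)}.
\end{equation}
The geometric mean of these two bounds, with weights $16/17$ and $1/17$, is the claim.

Throughout, $\Sigma=I$ and $\nu=2md$. Constants $C$ do not depend on $C_0$, which we take sufficiently large. Any set of at least $m$ series can be split into clusters with sizes between $\lceil m/2\rceil$ and $m$. Unless stated otherwise, within-cluster coefficients are independent and uniform on $[-\rho/2,\rho/2]$. This law satisfies both assumptions with $K=2$. Under Assumption~\ref{as:stable}, every series has spectral density at least $1/4$.

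We use the following estimate. Suppose that two scalar spectral densities are at least $1/8$ and differ uniformly by at most $y\le1/16$. Then the covariance matrices of their length-$T$ paths have relative eigenvalues in $[1-8y,1+8y]$. The Kullback--Leibler divergence of the two Gaussian laws therefore satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}\le32\,Ty^2 .
\end{equation}

\subsection{Dependence on the cluster size}

By Bertrand's postulate there is a prime $s$ with $m/2<s\le m$.

\begin{lemma}\label{lem:prior}
There is a law for the coefficients of a cluster of size $s$ that satisfies Assumptions~\ref{as:stable} and~\ref{as:smooth} with $K=2$ and has the following properties. The $s$ vectors $(\gamma_i(h))_{0\le h\le(s-1)d}$ are independent. Almost surely, $\sum_{|h|>(s-1)d}|\gamma_i(h)|\le\rho^{s/4}$ for every $i$.
\end{lemma}

\begin{proof}
Index the cluster by the integers modulo $s$. Let $\Pi$ be the cyclic shift, with $\Pi_{i,i+1}=1$. Put $a=\sqrt\rho$, and write $A_J=I-aX$ with $X(z)=\sum_{l=1}^dX_lz^l$. We work in the complex polydisc in which each coefficient of $X$ is within $1/(s^2d)$ of that of $X^0(z)=\Pi z^d$. There $\|X(z)\|\le1+1/s$ for $|z|\le1$, so its real points satisfy Assumption~\ref{as:stable}. The spectral density of series $i$ is
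\begin{equation}\label{eq:series}
f_i=\sum_{u,v\ge0}a^{u+v}\big(X^u(X^\sharp)^v\big)_{ii}.
\end{equation}
The term $(u,v)$ contains only powers $z^h$ with $u-vd\le h\le ud-v$. Only terms with $u+v\ge s$ contribute to lags $|h|>(s-1)d$. Hence
\[
\sum_{|h|>(s-1)d}|\gamma_i(h)|\le\sum_{N\ge s}(N+1)(Nd+1)(2a)^N\le Cs^2d\,(2a)^s\le\rho^{s/4}.
\]

Define a map $\Psi(X)$ with the following coordinates, for each $i$:
\[
a^{-\lceil h/d\rceil}\gamma_i(h)\quad(1\le h\le(s-1)d),\qquad
a^{-2}(\gamma_i(0)-1),\qquad (X_l)_{i,i+1}\quad(1\le l<d).
\]
There are $s^2d$ coordinates in all. By~\eqref{eq:series}, $\Psi$ is holomorphic on the polydisc. As $a\to0$ it tends to the map $\Psi^0$ whose coordinates are, respectively,
\[
[z^h]\,\big(X^{\lceil h/d\rceil}\big)_{ii},\qquad\sum_{l,j}(X_l)_{ij}^2,\qquad(X_l)_{i,i+1}.
\]
Since $(1+1/s)^s\le e$, each coordinate of $\Psi^0$ is bounded by $e$, and each coordinate of $\Psi-\Psi^0$ is bounded by $Csa$. On the polydisc of half the radius, Cauchy's estimates bound the first two derivatives of $\Psi$ by $\nu^C$, and the derivative of $\Psi-\Psi^0$ by $\nu^Ca$.

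We compute $D\Psi^0(X^0)$ in a direction $E$. Write $h=(k-1)d+l$, with $1\le k<s$ and $1\le l\le d$. The coordinate $(i,h)$ has derivative
\[
\sum_{b=0}^{k-1}\big(\Pi^bE_l\Pi^{k-1-b}\big)_{ii}=\sum_{b=0}^{k-1}(E_l)_{i+b,\;i+b-k+1}.
\]
As $i$ varies, this is a circulant matrix applied to the cyclic diagonal $((E_l)_{j,j-k+1})_j$. Its eigenvalues are $k$ and the numbers $(1-\zeta^k)/(1-\zeta)$, where $\zeta^s=1$ and $\zeta\ne1$. Since $s$ is prime, they all have modulus at least $\sin(\pi/s)\ge1/s$. The values $k=1,\dots,s-1$ use every cyclic diagonal except the entries $(i,i+1)$. The remaining coordinates have derivatives $2(E_d)_{i,i+1}$ and $(E_l)_{i,i+1}$ for $l<d$. Thus $\|D\Psi^0(X^0)^{-1}\|\le s$. As $a\le\nu^{-C_0/2}$, it follows that $\|D\Psi(X^0)^{-1}\|\le2s$.

On a real ball of radius $\nu^{-C}$ around $X^0$, we have $\|D\Psi-D\Psi(X^0)\|\le1/(4s)$. By the inverse function theorem in its contraction form, $\Psi$ is a diffeomorphism from this ball onto a set that contains a cube of side $\nu^{-C}$, for a larger $C$. Draw $\Psi(X)$ uniformly from that cube. Its coordinates are independent, which proves the independence claim. The density of $X$ is at most $\nu^{Cs^2d}$. So the coefficients $aX_l$ have density at most $(\nu^C/a)^{s^2d}\le\rho^{-s^2d}$.
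\end{proof}

Consider a model in which two clusters of size $s$ are drawn independently from this law. Form a second model by exchanging the labels of the first members of these two clusters. The two models have different partitions, since $s\ge2$.

Let $T\le\rho^{-s/4}$. In each model, replace the spectral densities of these $2s$ series by their Fourier series truncated at lag $(s-1)d$. The truncated densities are at least $1/8$. In the separate scheme, the paths are independent given the coefficients. By~\eqref{eq:KL}, the replacement therefore has conditional divergence at most $64sT\rho^{s/2}\le64s\rho^{s/4}$. By Pinsker's inequality, it changes the law of the data by at most $1/8$ in total variation.

After the replacement, Lemma~\ref{lem:prior} shows that the $2s$ paths are independent even unconditionally. The two exchanged paths have the same law, so the two modified models give the same law to the data. The original models are thus within $1/4$ in total variation. In one of them, any given estimator succeeds with probability at most $5/8$. Since $s>m/2$, this proves the first bound in~\eqref{eq:two}.

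\subsection{Dependence on the number of series}

Take $k=\lfloor n/m\rfloor-1\ge n/(3m)$ clusters of size $m$, and split the remaining series into clusters of admissible sizes. Permute the labels of the first members of the $k$ clusters uniformly at random. Each permutation gives an admissible model, and different permutations give different partitions. Reveal the coefficients, as drawn before the permutation, to the estimator.

The first member of cluster $J$ has spectral density
\[
\frac{U}{|\det A_J|^2},\qquad U=\sum_j|\adj(A_J)_{1j}|^2 .
\]
Here $U$ is an even trigonometric polynomial of degree at most $(m-1)d$. The polynomial $\det A_J$ has degree at most $md$ and constant term one. Together they have at most $2md$ free coefficients. On the unit circle, $U\le4^m$ and $2^{-m}\le|\det A_J|\le2^m$. The coefficients are therefore bounded by $4^m$, and two such densities whose coefficients differ by at most $y$ differ uniformly by at most $\nu^{Cm}y$. By~\eqref{eq:KL}, these densities can be divided into at most $(\nu^{Cm}T)^{md}$ classes, such that the path laws within a class differ by at most $1/8$ in total variation.

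If $T\le\rho^mn^{1/(md)}$, there are fewer than $k$ classes. So for every value of the coefficients, two first members lie in the same class. Pair each permutation with the one that exchanges the labels of these two members. In each pair the partitions differ, while the laws of the data are within $1/4$ in total variation. The average success probability is therefore at most $5/8$. This proves the second bound in~\eqref{eq:two}, and with it Theorem~\ref{thm:lower}. \qed

\end{document}
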